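\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rmS}{\mathrm{S}}
\newcommand{\rmI}{\mathrm{I}}
\newcommand{\rmR}{\mathrm{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\title{Strategic Vaccination and Socialization on Any Finite Horizon:\\ Existence, Single-Group Uniqueness under Constant Guidelines, and Multiple Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-population SIR mean field game of Liu and Dayan{\i}kl{\i}, in which individuals choose a socialization level at quadratic cost and a vaccination rate at linear cost. They obtained an equilibrium when the horizon is short and the vaccination cost is below the infection cost. Keeping their standing assumption that each group is in contact with an initially infected group, we remove both restrictions. We then prove that a single group under constant social-distancing guidelines has exactly one equilibrium, for every finite horizon and all rates and costs. Neither hypothesis of this theorem can be dropped. Relaxing a guideline once can produce two equilibria in a single group, and so can mutual contact between two groups, even under homogeneous mixing. As a result, if guidelines are constant, the contact matrix is symmetric with positive diagonal, and each group starts with susceptible and infected members, then uniqueness holds for all rates and costs if and only if the contact matrix is diagonal. For the population-awareness model, we prove existence and the one-jump form of vaccination under a cost condition that does not involve the horizon.
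\end{abstract}

\section{Introduction}
People facing an outbreak can protect themselves by meeting fewer others or by getting vaccinated. Their choices depend on the epidemic they expect, and the epidemic depends in turn on their choices. Mean field games (MFGs) describe this feedback through a Nash equilibrium. A public health authority that uses such a model to compare guidelines needs to know that an equilibrium exists over the whole outbreak. It also needs to know whether a guideline determines one outcome or several.

Liu and Dayan{\i}kl{\i}~\cite{LD} proposed a Susceptible-Infected-Recovered (SIR) game with finitely many groups that contains both forms of protection. They described its equilibria by a system of forward-backward ordinary differential equations (FBODE), and showed that each group vaccinates at full rate up to some time and not afterwards. Their existence result~\cite[Theorem 2.10]{LD} needs a sufficiently short horizon and the cost ordering $c_\nu^k<c_\rmI^k$. It makes no claim about uniqueness.

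In this paper we study the same game on an arbitrary finite horizon. We show that both restrictions are unnecessary, that the equilibrium of a single group under constant guidelines is unique, and that heterogeneous groups or changing guidelines can each destroy uniqueness.

\subsection{Literature Review}
\noindent\textbf{Existence in Finite-State Games.}
Compactness is the standard route to existence on long horizons. It gives equilibria for strongly convex control costs under suitable regularity conditions~\cite{GMS,ACDL}, and relaxed equilibria without convexity~\cite{CF}. Elie, Hubert and Turinici~\cite{EHT} prove existence for an SIR contact-rate game. Our existence proof follows this route, and uses the threshold-crossing argument of~\cite[Theorem 2.5]{LD} to handle the discontinuous control. Most of our work concerns the number of equilibria.

\vskip2mm
\noindent\textbf{Uniqueness in Epidemic Games.}
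General uniqueness theorems typically assume a short horizon or a monotonicity condition such as that of Lasry and Lions~\cite{LL,CF}. The authors of~\cite{EHT} observe that the known methods do not seem to apply to their game. The recent Stackelberg model in~\cite{LD2}, where individuals control only socialization, also relies on a short horizon for uniqueness. The closest results without this restriction treat one control at a time. Doncel, Gast and Gaujal~\cite{DGG} prove uniqueness for a single SIR population that only vaccinates. Olson and Reluga~\cite{OR} prove it for an SI distancing game with a threshold-linear response and a constant infection cost. Schnyder et al.~\cite{SMYT} solve an infinite-horizon SIR distancing game analytically. Like~\cite{OR}, we shoot on the initial value of the value function, and our variable $y$ below is the analogue of their decision potential. Their equations can be integrated explicitly, whereas we argue through differential inequalities.

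\vskip2mm
\noindent\textbf{Multiple Equilibria.}
Reluga~\cite{Rel} found multiple equilibria in a stationary SIS game with two disassortatively mixing groups. McAdams~\cite{McA} obtained them in a dynamic model with complementarities in the benefit of social activity. Our examples need neither feature. One of them uses the well-known overshoot of an epidemic past herd immunity (see, e.g.,~\cite{HLA}).

\subsection{Contributions and Paper Structure}
We make four contributions, all under the standing assumptions of~\cite{LD}, which are recalled in Section~\ref{sec:model}. First, the FBODE has a solution for any number of groups, any finite horizon and any positive rates and costs (Theorem~\ref{thm:exist}). Second, the solution is unique when guidelines are constant and there is one group, or several isolated groups (Theorem~\ref{thm:unique}). To our knowledge, this is the first uniqueness theorem for an SIR game with both controls that needs no smallness condition. Third, we construct multiple equilibria for two groups in mutual contact, and for one group under a time-dependent guideline (Theorems~\ref{thm:groups} and~\ref{thm:guideline}). For constant guidelines and positive initial susceptible and infected proportions, this determines which symmetric contact matrices with positive diagonal guarantee uniqueness (Corollary~\ref{cor:dichotomy}). Fourth, for the population-awareness model we weaken the hypothesis of the one-jump result~\cite[Theorem 3.2]{LD}, and prove existence under the weaker hypothesis (Theorem~\ref{thm:aware}).

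Section~\ref{sec:model} contains the model and the first three contributions. Section~\ref{sec:aware} treats population-awareness, and Section~\ref{sec:num} gives a consequence for computation. The technical lemmas are proved in the Appendix.

\section{Mean Field Game Model for Epidemic Control}\label{sec:model}
\subsection{Preliminaries}
Let $T>0$ be the horizon, $[K]=\{1,\dots,K\}$ the set of groups, and $\{\rmS,\rmI,\rmR\}$ the set of health states. We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Solutions of differential equations are understood in the sense of Carath\'eodory: they are absolutely continuous and satisfy the equation almost everywhere.

\subsection{Mean Field Game Model and Equilibrium Notions}
We recall the model of~\cite{LD}. Group $k$ has mass $m^k>0$, with $\sum_km^k=1$, and the contact matrix has entries $w(k,l)\in[0,1]$. The guidelines $\lambda^{k,e}:[0,T]\to(0,1]$, one for each state $e$, are continuous. The \emph{rates} $\beta^k,\gamma^k,\kappa^k$ and the \emph{costs} $c_\lambda^k,c_\nu^k,c_\rmI^k$ are positive constants.

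An agent of group $k$ chooses a continuous socialization level $\alpha^k(e):[0,T]\to[0,1]$ for each state, and a c\`adl\`ag vaccination rate $\nu^k:[0,T]\to[0,1]$ that is continuous at $T$. Given an aggregate $Z^k$, her state $X^k$ jumps from $\rmS$ to $\rmI$ at rate $\beta^k\alpha^k_t(\rmS)Z^k_t$, from $\rmS$ to $\rmR$ at rate $\kappa^k\nu^k_t$, and from $\rmI$ to $\rmR$ at rate $\gamma^k$. She minimizes
\begin{align*}
J^k=\mathbb E\int_0^T\Big[&\big(c_\lambda^k(\lambda_t^{k,\rmS}-\alpha_t^k(\rmS))^2+c_\nu^k\nu_t^k\big)\one\{X^k_t=\rmS\}\\
&+\big((\lambda_t^{k,\rmI}-\alpha_t^k(\rmI))^2+c_\rmI^k\big)\one\{X^k_t=\rmI\}
+(\lambda_t^{k,\rmR}-\alpha_t^k(\rmR))^2\one\{X^k_t=\rmR\}\Big]dt.
\end{align*}
Let $S^k_t$ and $I^k_t$ be the probabilities of states $\rmS$ and $\rmI$. Their initial values are given.

\begin{define}
A control profile is a mean field Nash equilibrium (MFNE) if, for every $k$, the controls of group $k$ minimize $J^k$ for the aggregate $Z^k_t=\sum_lw(k,l)m^l\alpha^l_t(\rmI)I^l_t$ generated by the profile. We identify profiles that differ only in states occupied with probability zero.
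\end{define}

The following is~\cite[Assumption 2.3]{LD}. It is in force throughout the paper.

\begin{assumption}\label{as:reg}
For every $k\in[K]$ there is $l\in[K]$ with $w(k,l)I_0^l>0$.
\end{assumption}

The value function vanishes in state $\rmR$. We denote it by $v^k$ in state $\rmS$ and by $h^k$ in state $\rmI$, and we set
\[
h^k_t=\frac{c_\rmI^k}{\gamma^k}\big(1-e^{-\gamma^k(T-t)}\big),\qquad
g^k_t=-\dot h^k_t=c^k_\rmI e^{-\gamma^k(T-t)},\qquad D^k=h^k-v^k,\qquad \theta^k=\frac{c^k_\nu}{\kappa^k}.
\]
Define
\[
\Phi^k_t(y)=\min_{\alpha\in[0,1]}\big\{c^k_\lambda(\lambda^{k,\rmS}_t-\alpha)^2+\alpha y\big\}.
\]
The minimizer $A^k_t(y)$ is the projection of $\lambda^{k,\rmS}_t-y/(2c^k_\lambda)$ onto $[0,1]$. The function $\Phi^k$ is continuous in $t$, $1$-Lipschitz in $y$, positive for $y>0$, and satisfies
\begin{equation}\label{eq:Phi}
\lambda^{k,\rmS}_ty-y^2/(4c_\lambda^k)\le\Phi^k_t(y)\le\lambda^{k,\rmS}_ty .
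\end{equation}
With the explicit components removed, the FBODE reads
\begin{equation}\label{eq:fbode}
\begin{aligned}
\dot S^k&=-(\beta^k\alpha^kZ^k+\kappa^k\nu^k)S^k, &\qquad \alpha^k&=A^k_t(\beta^kZ^kD^k),\\
\dot I^k&=\beta^k\alpha^kZ^kS^k-\gamma^kI^k, & \nu^k&=\one\{v^k>\theta^k\},\\
-\dot v^k&=\Phi^k_t(\beta^kZ^kD^k)-\kappa^k(v^k-\theta^k)_+, & Z^k&=\textstyle\sum_lw(k,l)m^l\lambda^{l,\rmI}I^l,
\end{aligned}
\end{equation}
with $(S_0,I_0)$ given and $v_T=0$. In~\cite{LD} the formula for $\alpha^k$ is written without the projection. The projection is inactive for small $T$, and is needed in general to keep the control admissible.

\subsection{Main Theoretical Results}
We begin with two facts about best responses. They are essentially~\cite[Theorems 2.5 and 2.2]{LD}, and we prove them in the form that we use.

\begin{lemma}[Threshold crossing]\label{lem:cross}
Fix a group and omit its index. Let $Z:[0,T]\to(0,1]$ be continuous, and let $v$ solve the value equation in~\eqref{eq:fbode} with $v_T\le0$. Then $D>0$ on $[0,T)$. The function $v$ equals $\theta$ at most once, and $\dot v<0$ there. Hence $\one\{v_t>\theta\}=\one\{t<\tau\}$, where $\tau=\min\{t:v_t\le\theta\}<T$, and for some constant $L$,
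\begin{equation}\label{eq:trans}
|t-\tau|\le L|v_t-\theta|,\qquad t\in[0,T].
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:Phi}, $-\dot D\ge g-\beta\lambda^\rmS ZD$. Since $D_T\ge0$ and $g>0$, an integrating factor gives $D>0$ on $[0,T)$. If $v_t=\theta$, then $t<T$ and $-\dot v_t=\Phi_t(\beta Z_tD_t)>0$. The $C^1$ function $v$ can therefore meet $\theta$ only once. If it does, $|v_t-\theta|/|t-\tau|$ extends to a positive continuous function on $[0,T]$. If it does not, $|v-\theta|$ is bounded away from zero. Both cases give~\eqref{eq:trans}.
\end{proof}

\begin{lemma}[Characterization]\label{lem:char}
The MFNE are in one-to-one correspondence with the solutions of~\eqref{eq:fbode}.
\end{lemma}
\begin{proof}
For a given aggregate, the controls $\alpha(\rmI)$ and $\alpha(\rmR)$ do not affect the agent's transitions. At an MFNE they thus equal the guidelines whenever the corresponding state is occupied, and $Z$ has the form in~\eqref{eq:fbode}. Moreover $Z>0$, by Assumption~\ref{as:reg} and the bound $I^l_t\ge I^l_0e^{-\gamma^lt}$.

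Given such a $Z$, the triple $u=(v,h,0)$ is a $C^1$ solution of the Hamilton--Jacobi--Bellman equation. For an admissible control with state law $p$, differentiating $\sum_ep_t(e)u_t(e)$ gives
\[
J=\sum_ep_0(e)u_0(e)+\int_0^T\sum_ep_t(e)G_t(e)\,dt,
\]
where $G_t(e)\ge0$ is the excess of the Hamiltonian at the chosen control over its minimum. By Lemma~\ref{lem:cross}, the minimizing controls in~\eqref{eq:fbode} are admissible, and the minimizer is unique except at one time at most. So a control is optimal exactly when it agrees with these on occupied states. Finally, $I$ determines $v$, so distinct solutions give distinct equilibria.
\end{proof}

We prove existence in a slightly more general form, which will also produce the multiple equilibria.

\begin{lemma}[Constrained jump times]\label{lem:fixed}
Let $\mathcal J^k\subset[0,T]$, $k\in[K]$, be nonempty closed intervals. Modify~\eqref{eq:fbode} by setting $\nu^k_t=\one\{t<\sigma^k\}$, where $\sigma^k$ is the point of $\mathcal J^k$ nearest to $\tau^k=\min\{t:v^k_t\le\theta^k\}$, and leave the value equation unchanged. The modified system has a solution.
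\end{lemma}
\begin{proof}
Let $\mathcal K$ be the closed convex set of $I\in C([0,T];\mathbb R^K)$ with $I^k_0e^{-\gamma^kT}\le I^k\le1$ for all $k$. An element $I\in\mathcal K$ determines an aggregate $Z>0$, then $v$ through a globally Lipschitz equation, and then $\alpha$, $\tau$ and $\sigma$. With these coefficients frozen, the first two equations of~\eqref{eq:fbode} are linear. Let $(\tilde S,\tilde I)$ be their solution. Then $\tilde I\in\mathcal K$ and $\tilde I^k$ is $(\beta^k+\gamma^k)$-Lipschitz, so the map $I\mapsto\tilde I$ has relatively compact image.

If $I_n\to I$ uniformly, Gr\"onwall's inequality gives $v_n\to v$ and $\alpha_n\to\alpha$ uniformly. Since $v^k$ meets $\theta^k$ at most once,
\[
\tau_n^k=\int_0^T\one\{v^k_{n,t}>\theta^k\}\,dt\longrightarrow\tau^k .
\]
Hence $\nu_n\to\nu$ in $L^1$ and $\tilde I_n\to\tilde I$ uniformly. Schauder's theorem yields a fixed point.
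\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
For every $K$, every $T>0$ and all rates and costs, the system~\eqref{eq:fbode} has a solution. Thus an MFNE exists, and in every MFNE $\nu^k_t=\one\{t<\tau^k\}$ for some $\tau^k\in[0,T)$.
\end{theorem}
\begin{proof}
Take $\mathcal J^k=[0,T]$ in Lemma~\ref{lem:fixed}, and apply Lemmas~\ref{lem:cross} and~\ref{lem:char}.
\end{proof}

We turn to uniqueness. Let $K=1$ and $S_0>0$, and let $\lambda^\rmS,\lambda^\rmI$ be constant. Multiply $S$ and $I$ by $\beta w\lambda^\rmS\lambda^\rmI$, divide $v,h,g,D,\theta$ by $2c_\lambda(\lambda^\rmS)^2$, and put $a=\alpha/\lambda^\rmS$. Keeping the same letters, and using $D\ge0$, we obtain
\begin{equation}\label{eq:norm}
\begin{gathered}
\dot S=-(aI+\kappa\nu)S,\qquad \dot I=(aS-\gamma)I,\qquad \dot v=-\phi+\kappa(v-\theta)_+,\\
y=ID_+,\qquad a=(1-y)_+,\qquad\phi=\tfrac12(1-a^2),\qquad\nu=\one\{v>\theta\}.
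\end{gathered}
\end{equation}
Note that $d\phi/dy=a$. We solve~\eqref{eq:norm} forward from $(S_0,I_0)$ and $v_0=\xi\in\mathbb R$. Since $\phi\ge0$, the inequality $v\le\theta$ persists once it holds. There is thus a unique solution, obtained by joining at most two solutions of locally Lipschitz systems. It exists on $[0,T]$, because $S+I$ decreases and $\dot v$ grows at most linearly. We call it the \emph{shot} from $\xi$. Its jump time $\tau$ is the first time at which $v\le\theta$, or $T$ if there is none. Put
\[
\Psi(\xi)=v_T .
\]
If $v_T\le0$, then $-\dot D\ge g-ID_+$ gives $D>0$ on $[0,T)$, so that $y=ID$ and Lemma~\ref{lem:cross} applies. In particular, the equilibria correspond exactly to the zeros of $\Psi$.

The vector field has a kink at $y=1$ and a jump at $v=\theta$, so $\Psi$ need not be differentiable. We work with limits of difference quotients. Along a given shot, call a measurable function $\chi:[0,T]\to[0,1]$ a \emph{slope} if $\chi=1$ where $y<1$ and $\chi=0$ where $y>1$.

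\begin{lemma}[Dependence of shots on $\xi$]\label{lem:shoot}
\leavevmode
\begin{enumerate}
\item[(i)] The set $\{\Psi\le0\}$ is closed.
\item[(ii)] If $\Psi(\xi)\le0$, there is $L'$ such that, for $|\tilde\xi-\xi|\le1$, the values of $(\log S_t,\log I_t,v_t,\tau)$ for the two shots differ by at most $L'|\tilde\xi-\xi|$, uniformly in $t$.
\item[(iii)] Let $\Psi(\xi)=0$ and $0\ne\varepsilon_n\to0$. Along a subsequence, $\Psi(\xi+\varepsilon_n)/\varepsilon_n\to z_T$, where for some slope $\chi$ and some $d\in\mathbb R$ the triple $(s,i,z)$ starts from $(0,0,1)$ and solves
\begin{equation}\label{eq:lin}
\dot s=-aIi+\chi I\eta,\qquad \tfrac{d}{dt}i=aSs-\chi S\eta,\qquad\dot z=-a\eta+\kappa\nu z,\qquad\eta=yi-Iz,
\end{equation}
except that $s$ jumps by $-\kappa d$ at time $\tau$. If $\tau>0$ then $d=z_\tau/\phi_\tau$, and if $\tau=0$ then $d\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:shoot}. To find the sign of $z_T$ we use the adjoint of~\eqref{eq:lin}. With a prime denoting the \emph{backward} derivative $-d/dt$, it is
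\begin{equation}\label{eq:adj}
\begin{gathered}
U'=aSV,\qquad V'=y\Delta-aIU,\qquad C'=I\Delta+\kappa\nu C,\\
\text{where}\qquad\Pi=SV-IU,\qquad\Delta=aC-\chi\Pi .
\end{gathered}
\end{equation}
This system is not cooperative, so the next lemma does not follow from the usual comparison principle. It is the main step of the paper.

\begin{lemma}[Positivity of the adjoint]\label{lem:adj}
Let $\Psi(\xi)=0$, let $\chi$ be a slope, and let $t_0\in[\tau,T]$. The solution of~\eqref{eq:adj} with $(U,V,C)_{t_0}=(0,0,1)$ satisfies $U\ge0$, $V\ge0$ and $C>0$ on $[0,t_0]$.
\end{lemma}

The proof, in Appendix~\ref{app:adj}, combines two estimates. As long as $V\ge0$, the solution stays in the cone $SV^2\le2UC$, which keeps $C$ positive. A barrier built from time translation then keeps $V$ nonnegative.

\begin{theorem}[Uniqueness]\label{thm:unique}
Suppose that $K=1$, or more generally that $w$ is diagonal, and that $\lambda^{k,\rmS}$ and $\lambda^{k,\rmI}$ are constant in time. For every $T>0$ and all rates and costs, the system~\eqref{eq:fbode} has exactly one solution, and the MFNE is unique.
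\end{theorem}
\begin{proof}
For diagonal $w$ the groups decouple, so we take $K=1$. If $S_0=0$, then $I_t=I_0e^{-\gamma t}$, and this determines $v$. Let $S_0>0$.

We first show that $\Psi$ crosses each of its zeros upward. Take a zero $\xi$ and a limit $(s,i,z)$ as in Lemma~\ref{lem:shoot}(iii). For any solution of~\eqref{eq:adj} with the same slope, away from the jump,
\[
\frac{d}{dt}(Us+Vi-Cz)=(aSV-U')s+(y\Delta-aIU-V')i+(C'-I\Delta-\kappa\nu C)z=0 .
\]
If $\tau>0$, the adjoint solution with $t_0=\tau$ gives $z_\tau=C_0>0$ by Lemma~\ref{lem:adj}. Since $\phi_\tau>0$, we have $d\ge0$ in all cases. The adjoint solution with $t_0=T$ then gives
\[
z_T=C_0+\kappa d\,U_\tau>0 .
\]
The sequence $\varepsilon_n$ was arbitrary. Hence $\Psi(\xi+\varepsilon)$ has the strict sign of $\varepsilon$ for all small $\varepsilon\ne0$.

Next we claim that
\begin{equation}\label{eq:sign}
\Psi(\xi_1)>0\quad\Longrightarrow\quad\Psi>0\text{ on }[\xi_1,\infty).
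\end{equation}
Otherwise Lemma~\ref{lem:shoot}(i) gives a smallest $\xi_2>\xi_1$ with $\Psi(\xi_2)\le0$. By Lemma~\ref{lem:shoot}(ii), $\Psi$ is continuous at $\xi_2$, so $\Psi(\xi_2)=0$. But then $\Psi<0$ just to the left of $\xi_2$, a contradiction. By~\eqref{eq:sign} and the upward crossing, $\Psi$ is positive everywhere to the right of any zero. So it has at most one zero, and Theorem~\ref{thm:exist} provides one.
\end{proof}

Theorem~\ref{thm:unique} covers the single-population baseline experiments of~\cite[Section 4.1]{LD}, which have $T=80$, over their whole grid of guidelines.

We now show that both hypotheses are needed. We return to the original units, general $K$ and continuous guidelines. For $q\in\prod_k[0,S^k_0]$, let $(\bar S,\bar I,\bar Z)$ be the \emph{passive epidemic} that starts from $(q,I_0)$ and uses $\alpha^k=\lambda^{k,\rmS}$ and $\nu^k=0$. The cumulative hazard and the expected cost of a passive susceptible agent are
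\[
\Lambda^k_t(q)=\int_0^t\beta^k\lambda^{k,\rmS}_{t'}\bar Z^k_{t'}\,dt',\qquad
F^k(q)=\int_0^Tg^k_t\big(1-e^{-\Lambda^k_t(q)}\big)dt .
\]
Both are continuous in $q$. Let $q^{j,\rho}$ denote the vector $S_0$ with its $j$th coordinate multiplied by $\rho$.

\begin{lemma}[Fast vaccination]\label{lem:fast}
Fix numbers $\theta^k>0$ and all data other than $c_\lambda,\kappa,c_\nu$. Set $c^k_\lambda=\kappa^k=n$ and $c^k_\nu=n\theta^k$.
\begin{enumerate}
\item[(a)] If $F^k(S_0)<\theta^k$ for all $k$, then for large $n$ there is an MFNE with $\tau^k=0$ for all $k$.
\item[(b)] Let $j\in[K]$ and $\rho\in(0,1)$. Suppose that $F^j(q^{j,\rho})>\theta^j$, and that $F^k(q^{j,\varrho})<\theta^k$ for all $k\ne j$ and $\varrho\in[0,\rho]$. Then for large $n$ there is an MFNE with $\tau^j>0$ and $\tau^k=0$ for all $k\ne j$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fast}. In our first example, group $j$ recovers quickly and group $l$ slowly. The cost of group $j$ is governed by the long-lasting infections in group $l$. The cost of group $l$ is decided at the very start, when both groups matter. Each group can then free-ride on vaccination by the other.

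\begin{theorem}[Multiple equilibria from mutual contact]\label{thm:groups}
Fix any $T>0$, masses and constant guidelines, and suppose that $w(k,k)$, $S^k_0$ and $I^k_0$ are positive for all $k$. If $w(j,l)w(l,j)>0$ for some $j\ne l$, then there are rates and costs for which the game has at least two MFNE. Only group $j$ vaccinates in one of them, and only group $l$ in the other.
\end{theorem}
\begin{proof}
For a large parameter $N$, take $c^k_\rmI=1$ and $\beta^k=N$ for all $k$. Take $\gamma^l=1$, and $\gamma^k=2N$ for $k\ne l$. Then
\[
F^k(q)=h^k_0-E^k(q),\qquad E^k(q)=\int_0^Te^{-\gamma^k(T-t)-\Lambda^k_t(q)}dt .
\]
Let $b$ be the matrix with entries $b_{kk'}=\lambda^{k,\rmS}w(k,k')m^{k'}\lambda^{k',\rmI}$, and put $x^k_\zeta=N\int_0^{\zeta/N}\bar I^k_t\,dt$. Then $\Lambda^k_{\zeta/N}=(bx_\zeta)^k$ and
\begin{equation}\label{eq:coop}
\frac{dx^k}{d\zeta}=I^k_0+q^k\big(1-e^{-(bx)^k}\big)-\frac{\gamma^k}{N}x^k,\qquad x_0=0 .
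\end{equation}
We use Kamke's comparison theorem (see~\cite[Chapter 3]{Smith}). It states that if $f$ is $C^1$ with nonnegative off-diagonal partial derivatives, $\dot x=f(x)$, $\dot{\tilde x}\ge f(\tilde x)$ and $x_0\le\tilde x_0$, then $x\le\tilde x$ at later times. It shows that $x$, and hence every $F^k$, is nondecreasing in $q$.

\emph{Step 1: the cost of group $l$.} As $N\to\infty$, $x$ converges locally uniformly to the solution $\hat x(q)$ of~\eqref{eq:coop} with $\gamma^l/N$ replaced by $0$. Since $\bar I^l\ge I^l_0e^{-T}$, we have
\begin{equation}\label{eq:lower}
x^l_\zeta\ge I^l_0e^{-T}\zeta,\qquad 0\le\zeta\le NT,
\end{equation}
and the same bound holds for $\hat x^l$ on $[0,\infty)$. As $b_{ll}>0$, dominated convergence gives
\[
NE^l(q)\longrightarrow e^{-T}\mathcal E(q),\qquad\mathcal E(q)=\int_0^\infty e^{-(b\hat x_\zeta(q))^l}d\zeta,
\]
and shows that $\mathcal E$ is continuous. The difference $\delta=\hat x(S_0)-\hat x(q^{j,1/2})$ is nonnegative, and
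\[
\frac{d\delta^j}{d\zeta}\ge\tfrac12S^j_0\big(1-e^{-(b\hat x(S_0))^j}\big)-2\delta^j .
\]
The first term is positive for $\zeta>0$, by~\eqref{eq:lower} and $b_{jl}>0$. So $\delta^j_\zeta>0$ for $\zeta>0$. Since $b_{lj}>0$, we get $\mathcal E(q^{j,1/2})>\mathcal E(S_0)$. Fix $\rho\in(0,1)$ so close to $1$ that $\mathcal E(q^{j,1/2})>\mathcal E(q^{l,\rho})$. For all large $N$,
\begin{equation}\label{eq:Fl}
F^l(q^{j,1/2})<F^l(q^{l,\rho}).
\end{equation}

\emph{Step 2: the cost of group $j$.} From $0\le\dot\Lambda^j\le N$ and $\gamma^j=2N$ we obtain
\[
\frac{1-e^{-2NT}}{2N}\le e^{\Lambda^j_T}E^j\le\frac1N .
\]
For $k\ne l$ we have $\int_0^T\bar I^k\,dt\le1/(2N)$. By~\eqref{eq:lower}, $\Lambda^l_t\to\infty$ for each $t>0$, so
\[
\bar I^l_t=I^l_0e^{-t}+q^l\int_0^te^{-(t-t')}\,d\big(1-e^{-\Lambda^l_{t'}}\big)\longrightarrow(I^l_0+q^l)e^{-t}.
\]
Since $\Lambda^j_T/N=\sum_kb_{jk}\int_0^T\bar I^k\,dt$, it follows that
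\[
-\frac1N\log E^j(q)\longrightarrow b_{jl}(I^l_0+q^l)(1-e^{-T}).
\]
The limit is strictly increasing in $q^l$ and does not depend on $q^j$. For all large $N$, therefore,
\begin{equation}\label{eq:Fj}
F^j(q^{l,\rho})<F^j(q^{j,1/2}).
\end{equation}

\emph{Step 3: choice of thresholds.} Fix $N$ such that~\eqref{eq:Fl} and~\eqref{eq:Fj} hold. Choose $\theta^l$ strictly between the two sides of~\eqref{eq:Fl}, and $\theta^j$ strictly between the two sides of~\eqref{eq:Fj}. For all other groups choose $\theta^k>h^k_0$. By the monotonicity of $F$, Lemma~\ref{lem:fast}(b) applies both to $(j,1/2)$ and to $(l,\rho)$. For large $n$ this gives the two equilibria.
\end{proof}

The theorem allows homogeneous mixing, $w\equiv1$, as well as arbitrarily weak contact between groups. Together with Theorem~\ref{thm:unique}, it gives the following criterion.

\begin{corollary}\label{cor:dichotomy}
Fix $T>0$, masses, constant guidelines, and initial data with $S^k_0,I^k_0>0$ for all $k$. Let $w$ be symmetric with positive diagonal. The MFNE is unique for all rates and costs if and only if $w$ is diagonal.
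\end{corollary}

In our second example, partial vaccination suppresses a first wave and leaves enough susceptibles for a second wave when a guideline is relaxed. This makes vaccination self-reinforcing.

\begin{theorem}[Multiple equilibria from a relaxed guideline]\label{thm:guideline}
There is a game with $K=1$, $\lambda^\rmS\equiv1$ and a continuous nondecreasing $\lambda^\rmI$ that has one MFNE without vaccination and another with vaccination.
\end{theorem}
\begin{proof}
Take $w=\gamma=c_\rmI=1$, $\beta=1000$ and $(S_0,I_0)=(0.9,0.1)$. We first consider passive epidemics on $[0,\infty)$. If $\beta\lambda^\rmI$ equals a constant $b$ from time $t$ on, then $\bar I\to0$, and
\begin{equation}\label{eq:final}
\Lambda_\infty-\Lambda_t=b(\bar S_t+\bar I_t-\bar S_\infty),\qquad0\le\bar S_\infty\le1/b .
\end{equation}
The identity comes from $\frac{d}{dt}(\bar S+\bar I)=-\bar I$. The upper bound holds because $\bar I$ would otherwise increase forever.

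If $q=0.9$ and $\lambda^\rmI\equiv0.01$, then~\eqref{eq:final} gives $\Lambda_\infty\ge9$, so $\bar S_\infty\le e^{-9}<10^{-3}$. Choose $t_\star$ with $\bar S_{t_\star}+\bar I_{t_\star}<10^{-3}$. Now let $\lambda^\rmI$ equal $0.01$ before $t_\star$ and $1$ afterwards. For any $q$ we have $\Lambda_{t_\star}(q)\le10(q+0.1)$. For $q=0.9$, \eqref{eq:final} then gives $\Lambda_\infty\le10+1$. For $q=0.1$ we have $\bar S_{t_\star}\ge0.1e^{-2}>0.013$, and~\eqref{eq:final} gives $\Lambda_\infty\ge13-1$.

As $T\to\infty$, $F(q)\to1-e^{-\Lambda_\infty(q)}$. We can thus fix $T>t_\star$ with $F(0.1)>F(0.9)$. By Gr\"onwall's inequality, $F$ depends continuously on $\lambda^\rmI$ in $L^1(0,T)$. The strict inequality therefore persists when the step is replaced by a short linear ramp. Choose $\theta\in(F(0.9),F(0.1))$ and apply both parts of Lemma~\ref{lem:fast}, with $\rho=1/9$.
\end{proof}

\section{Model with Population-awareness}\label{sec:aware}
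In~\cite[Section 3]{LD}, agents in states $\rmS$ and $\rmI$ pay the additional running costs $c_p^{k,\rmS}P_t$ and $c_p^{k,\rmI}P_t$. Here $P=\sum_lm^lI^l$ is the overall prevalence and $c_p^{k,\rmS},c_p^{k,\rmI}\ge0$. The system~\eqref{eq:fbode} changes only through the value equations, which become
\begin{equation}\label{eq:aware}
-\dot h^k=c^k_\rmI+c^{k,\rmI}_pP-\gamma^kh^k,\qquad
-\dot v^k=\Phi^k_t(\beta^kZ^kD^k)-\kappa^k(v^k-\theta^k)_++c^{k,\rmS}_pP,
\end{equation}
with $h^k_T=v^k_T=0$. Following~\cite{LD}, put $\delta^k=c^k_\rmI-(c^{k,\rmS}_p-c^{k,\rmI}_p)_+$.

\begin{theorem}\label{thm:aware}
Suppose that for every $k$,
\begin{equation}\label{eq:cond}
\min\Big\{\gamma^k\theta^k,\ (c^k_\rmI+c^{k,\rmI}_p)\big(1-e^{-\gamma^kT}\big)\Big\}<\delta^k .
\end{equation}
Then the population-awareness game has an MFNE, and in every MFNE $\nu^k_t=\one\{t<\tau^k\}$ for some $\tau^k\in[0,T)$. In particular, if $\gamma^kc^k_\nu/\kappa^k<\delta^k$ for all $k$, this holds for every $T>0$.
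\end{theorem}
\begin{proof}
Fix a group and continuous functions $Z>0$ and $0\le P\le1$. Integrating the first equation in~\eqref{eq:aware} shows that $\gamma h$ is at most the second term in the minimum. By~\eqref{eq:cond}, $h_t\le\theta$ thus implies $\gamma h_t<\delta\le c_\rmI$, and hence $\dot h_t<0$. So $\{h\le\theta\}$ is an interval $[t_*,T]$. On this interval,
\[
-\dot D\ge(\delta-\gamma h)-\beta\lambda^\rmS ZD,\qquad\delta-\gamma h>0,\qquad D_T=0 .
\]
Therefore $D>0$ on $[t_*,T)$, and $v<\theta$ on $[t_*,T]$. At any time with $v_t=\theta$ we must then have $h_t>\theta$, which gives $D_t>0$ and $\dot v_t<0$. So $v$ meets $\theta$ at most once, and does so downward.

This is the only part of Lemma~\ref{lem:cross} used in the proofs of Lemmas~\ref{lem:char} and~\ref{lem:fixed}. The solution $(h,v)$ of~\eqref{eq:aware} is $C^1$ and depends continuously on $I$. Both proofs therefore apply to the present model and give the result.
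\end{proof}

The short-time condition in the proof of~\cite[Theorem 3.2]{LD} says that the second term in~\eqref{eq:cond} is below $\delta^k$, so the one-jump statement there is a special case. The awareness experiments of~\cite{LD} have $\gamma\theta=1/35$ and $\delta\ge1/2$, and are covered for every horizon.

\section{Numerical Approach}\label{sec:num}
For one group in the baseline model, with constant guidelines and $S_0>0$, the proof of Theorem~\ref{thm:unique} gives a globally convergent method. Let $\xi^*$ be the zero of $\Psi$. It lies in $[0,h_0]$, since costs are nonnegative and $D_0>0$. By~\eqref{eq:sign} and uniqueness, $\Psi(\xi)$ has the sign of $\xi-\xi^*$. If the initial value problems~\eqref{eq:norm} are solved exactly, $n$ bisection steps thus locate $\xi^*$ to within $2^{-n}h_0$. By Lemma~\ref{lem:shoot}(ii), the trajectories and the jump time also converge at rate $O(2^{-n})$, with a constant that depends on the data. We do not analyze discretization error.

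\section{Conclusion}
Under Assumption~\ref{as:reg}, the baseline game of~\cite{LD} has an equilibrium on every finite horizon. Isolated groups under constant guidelines have exactly one. Mutual contact between groups, or the relaxation of a guideline, can lead to several equilibria that differ in who vaccinates.

Our examples use large transmission and vaccination rates, and they do not decide whether the three-group calibration in~\cite{LD} has a unique equilibrium. Quantitative uniqueness conditions for interacting groups on long horizons are a natural next step, as is uniqueness under population-awareness.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:shoot}}\label{app:shoot}
\noindent\textbf{Part (i).} Let $\xi_n\to\xi$ with $\Psi(\xi_n)\le0$. Along a subsequence, the jump times converge to some $\sigma$. The shots then converge uniformly to the solution of~\eqref{eq:norm} with $v_0=\xi$ and with $\nu$ replaced by $\one\{t<\sigma\}$. This limit has $v_T\le0$. Hence $D>0$ on $[0,T)$, and $v$ meets $\theta$ at most once by Lemma~\ref{lem:cross}. It follows that $\one\{v_n>\theta\}\to\one\{v>\theta\}$ almost everywhere. So the limit is the shot from $\xi$, and $\Psi(\xi)\le0$.

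\medskip
\noindent\textbf{Part (ii).} Mark the second shot with tildes. We claim that, with $L$ from~\eqref{eq:trans},
\begin{equation}\label{eq:nu}
\int_0^t|\nu-\tilde\nu|\,dt'\le L\sup_{[0,t]}|v-\tilde v|,\qquad t\in[0,T].
\end{equation}
The left side vanishes if $\tau=\tilde\tau$ or $t\le\tau\wedge\tilde\tau$. If $\tilde\tau<\tau\wedge t$, it is at most
\[
\tau-\tilde\tau\le L(v_{\tilde\tau}-\theta)\le L(v_{\tilde\tau}-\tilde v_{\tilde\tau}).
\]
If $\tau<t_1:=\tilde\tau\wedge t$, it equals $t_1-\tau\le L(\theta-v_{t_1})\le L(\tilde v_{t_1}-v_{t_1})$. This proves~\eqref{eq:nu}.

For $|\tilde\xi-\xi|\le1$, the variables $(\log S,\log I,v)$ stay in a bounded set. Their equations are Lipschitz there, apart from the additive term $-\kappa\nu$ in the first. Gr\"onwall's inequality and~\eqref{eq:nu} give the bound on the trajectories. Taking $t=T$ in~\eqref{eq:nu} gives the bound on $|\tau-\tilde\tau|$.

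\medskip
\noindent\textbf{Part (iii).} Mark the shot from $\xi+\varepsilon_n$ with the index $n$. Let $s_n,i_n,z_n,\eta_n,d_n$ be the increments of $\log S,\log I,v,y,\tau$ divided by $\varepsilon_n$. They are uniformly bounded by (ii). We have
\[
a_n-a=-\chi_n(y_n-y),\qquad\chi_n=\int_0^1\one\{y+\varrho(y_n-y)<1\}\,d\varrho\in[0,1],
\]
and $\chi_n\to\one\{y<1\}$ wherever $y\ne1$. The functions $i_n$, $z_n$ and
\[
\hat s_{n,t}=s_{n,t}+\kappa(t\wedge\tau_n-t\wedge\tau)/\varepsilon_n
\]
are uniformly Lipschitz. Pass to a subsequence along which they converge uniformly to $i,z,\hat s$, along which $d_n\to d$, and along which $\chi_n\to\chi$ weakly-$*$ in $L^\infty$. Then $\chi$ is a slope.

For $t\notin\{\tau,T\}$ we have $D_t>0$ and $v_t\ne\theta$. At these times, boundedly,
\[
s_n\to s:=\hat s-\kappa d\,\one\{t>\tau\},\qquad\eta_n\to\eta=yi-Iz,\qquad\frac{(v_n-\theta)_+-(v-\theta)_+}{\varepsilon_n}\to\nu z .
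\]
Consequently $(\phi_n-\phi)/\varepsilon_n\to a\eta$ in $L^1$, and $(a_n-a)/\varepsilon_n=-\chi_n\eta_n\to-\chi\eta$ weakly-$*$. Passing to the limit in the integral form of the equations gives~\eqref{eq:lin} with the stated jump. Also $\Psi(\xi+\varepsilon_n)/\varepsilon_n=z_{n,T}\to z_T$.

If $\tau>0$, then $\tau_n\in(0,T)$ for large $n$, so $v_{n,\tau_n}=\theta=v_\tau$. Divide the identity $0=(v_{n,\tau_n}-v_{\tau_n})+(v_{\tau_n}-v_\tau)$ by $\varepsilon_n$. In the limit $0=z_\tau-\phi_\tau d$, where $\phi_\tau>0$ by Lemma~\ref{lem:cross}. If $\tau=0$, then $\xi\le\theta$. In that case $\tau_n=0$ whenever $\varepsilon_n<0$, so $d_n=\tau_n/\varepsilon_n\ge0$ for all $n$. \qed

\section{Proof of Lemma~\ref{lem:adj}}\label{app:adj}
Recall that a prime denotes $-d/dt$. Identities involving derivatives hold almost everywhere.

\medskip
\noindent\textbf{Step 0: Three identities.} Put $\psi=v'=\phi-\kappa(v-\theta)_+$. Then $\psi\le\phi$ everywhere, and $\psi=\phi\ge0$ on $[\tau,T]$. Along the equilibrium,
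\begin{gather*}
S'=(aI+\kappa\nu)S,\qquad I'=(\gamma-aS)I,\qquad g'=-\gamma g,\qquad D'=g-\psi,\\
y'=(\gamma-aS)y+I(g-\psi),\qquad a'=-\chi y',\qquad\psi'=ay'-\kappa\nu\psi .
\end{gather*}
The formula for $a'$ holds for every slope, because $a'=y'=0$ almost everywhere on $\{y=1\}$. Define
\[
Q=2UC-SV^2,\qquad H=a\Pi-\gamma V+\psi C .
\]
We claim that
\begin{align}
\Pi'&=\kappa\nu SV+Sy\Delta-\gamma IU=(\gamma-\chi Sy)\Pi+(\kappa\nu-\gamma)SV+aSyC,\label{eq:Pi}\\
Q'&=(aI+\kappa\nu)Q+2a^2SVC+2\chi y\Pi^2+2aI^2U^2,\label{eq:Q}\\
H'&=gI\Delta+\kappa\nu aSV.\label{eq:H}
\end{align}
Equation~\eqref{eq:Pi} is the product rule applied to $\Pi=SV-IU$. For~\eqref{eq:Q}, the product rule gives
\[
Q'=(aI+\kappa\nu)Q+2a(1-y)SVC+2\chi\Pi(ySV-IU)+2a(SV)(IU).
\]
Here $a(1-y)=a^2$. If $y<1$, then $\chi=1$ and $a=1-y$, and the last two terms sum to $2y(SV-IU)^2+2(1-y)(IU)^2$. If $y=1$ they sum to $2\chi\Pi^2$, and if $y>1$ they vanish. For~\eqref{eq:H}, we compute
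\begin{align*}
H'&=-\chi y'\Pi+a(\kappa\nu SV+Sy\Delta-\gamma IU)-\gamma(y\Delta-aIU)+(ay'-\kappa\nu\psi)C+\psi(I\Delta+\kappa\nu C)\\
&=\Delta\big[y'+(aS-\gamma)y+\psi I\big]+\kappa\nu aSV,
\end{align*}
and the bracket equals $gI$.

In Steps 1--3 we fix $t_*\in[0,t_0)$ and \emph{assume} that $V\ge0$ and $C>0$ on $\mathcal I=(t_*,t_0]$. Then $U\ge0$ on $\mathcal I$ as well. We will show that
\begin{equation}\label{eq:goal}
C'\ge-\tfrac12SC,\qquad V'\ge-SV\qquad\text{on }\mathcal I .
\end{equation}

\noindent\textbf{Step 1: The bound for $C$.} Since $Q_{t_0}=0$, equation~\eqref{eq:Q} gives $Q\ge0$ on $\mathcal I$. Thus $U\ge SV^2/(2C)$, and
\[
I\Pi\le S\Big(IV-\frac{(IV)^2}{2C}\Big)\le\tfrac12SC .
\]
It follows that $C'=(aI+\kappa\nu)C-\chi I\Pi\ge-\frac12SC$.

\medskip
\noindent\textbf{Step 2: At each point of $\mathcal I$, either $H\ge0$ or $\Pi\ge0$.} At the right endpoint, $H_{t_0}=\psi_{t_0}\ge0$. On $(t_*,t_0)$ define the locally Lipschitz functions
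\[
r=g/D>0,\qquad H_1=H-rV,\qquad H_2=H-gC,\qquad M=\max\{H_1,H_2\}\le H .
\]
We have $rV\to0$ as $t\uparrow t_0$. This is clear if $t_0<T$. If $t_0=T$, then $D_t\sim g_T(T-t)$, while $V_t=o(T-t)$ because $y_T=U_T=0$. Hence $M\to\psi_{t_0}\ge0$ as $t\uparrow t_0$.

Using~\eqref{eq:H}, $ry=gI$ and $r'=-r(\gamma+r-\psi/D)$, we find
\begin{align}
H_1'&=\kappa\nu aSV+r\big[aIU+(\gamma+r-\psi/D)V\big]\label{eq:H1a}\\
&=\kappa\nu aSV+r\big[aSV+\psi(C-V/D)-H_1\big],\label{eq:H1b}\\
H_2'&=\kappa\nu aSV+(\gamma-\kappa\nu)gC.\label{eq:H2}
\end{align}
The second line uses $aIU+(\gamma+r)V=aSV+\psi C-H_1$, which is the definition of $H_1$.

Consider the times at which $M<0$ and $\kappa\nu\le\gamma$. Where $V\le CD$ we have $M=H_1$. There $H_1'\ge0$, by~\eqref{eq:H1a} if $\psi<0$ and by~\eqref{eq:H1b} if $\psi\ge0$. Where $V>CD$ we have $M=H_2$, and $H_2'\ge0$ by~\eqref{eq:H2}. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. So $M'\ge0$ almost everywhere on $\{M<0,\ \kappa\nu\le\gamma\}$.

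Going backward from $t_0$, the function $M$ therefore cannot become negative while $\kappa\nu\le\gamma$. This gives $H\ge0$ on $\mathcal I\cap[\tau,T]$, and on all of $\mathcal I$ if $\kappa\le\gamma$.

It remains to treat $\kappa>\gamma$ and a time $t\in(t_*,\tau)$ with $\Pi_t<0$. On $(t_*,\tau)$, equation~\eqref{eq:Pi} gives $\Pi'\ge(\gamma-\chi Sy)\Pi$, so the inequality $\Pi\ge0$ propagates to earlier times. Hence $\Pi<0$ on all of $[t,\tau]$. Then $\Delta\ge0$ on $[t,\tau]$, and~\eqref{eq:H} gives $H_t\ge H_\tau\ge0$.

\medskip
\noindent\textbf{Step 3: The bound for $V$.} By~\eqref{eq:adj},
\[
V'=-\chi ySV-(a-\chi y)IU+ayC .
\]
If $y\ge\frac12$, then $a\le\chi y\le1$, so $V'\ge-SV$. If $y<\frac12$, then $\chi=1$, $a=1-y$ and $\phi=y(1-y/2)$. Either alternative in Step 2 implies $IU\le SV+\phi C/a$. Therefore
\[
V'\ge-(1-y)SV+\frac{y}{1-y}\Big[(1-y)^2-(1-2y)\big(1-\tfrac y2\big)\Big]C=-(1-y)SV+\frac{y^2C}{2(1-y)} .
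\]
This completes the proof of~\eqref{eq:goal}.

\medskip
\noindent\textbf{Step 4: Continuation.} On any interval $[t,t_0]$ where $a=0$, the solution of~\eqref{eq:adj} is given by $U=V=0$ and $C'=\kappa\nu C$. This proves the lemma if $a=0$ on $[0,t_0)$. Otherwise let $t_1=\sup\{t<t_0:a_t>0\}>0$. Then $U=V=0$ and $C\ge1$ on $[t_1,t_0]$.

The pair $(U,V)$ solves a linear system with bounded coefficients and source $(0,ayC)$. Let $\Gamma(t,t')$ be the lower right entry of its backward propagator. Then
\[
V_t=\int_t^{t_1}\Gamma(t,t')\,a_{t'}y_{t'}C_{t'}\,dt' .
\]
For $t<t_1$ close to $t_1$, we have $\Gamma\ge\frac12$ and $C>0$ in this integral, and $ay>0$ on a set of positive measure. So $V>0$ and $C>0$ just to the left of $t_1$.

Let $(t_*,t_1)\subset(0,t_1)$ be the largest interval ending at $t_1$ on which both are positive. Steps 1--3 apply on $(t_*,t_0]$. Since $S$ is bounded, \eqref{eq:goal} and Gr\"onwall's inequality give $V_{t_*}>0$ and $C_{t_*}>0$. By maximality, $t_*=0$. Finally, $U\ge0$ follows from $U'=aSV$. \qed

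\section{Proof of Lemma~\ref{lem:fast}}\label{app:fast}
\noindent\textbf{Step 1: Approximation by a passive epidemic.} Take any solution given by Lemma~\ref{lem:fixed}, and put $q^k=S^k_0e^{-n\sigma^k}$. The constants in the $O(1/n)$ terms below do not depend on $n$, on the intervals $\mathcal J^k$, or on the solution.

We have $D^k\ge0$ by Lemma~\ref{lem:cross}. We also have $v^k\ge0$, since $v^k_T=0$ and $\dot v^k\le0$ wherever $v^k\le\theta^k$. Thus $0\le D^k\le h^k_0$, and $\alpha^k=\lambda^{k,\rmS}+O(1/n)$. With $B^k_t=\int_0^t\beta^k\alpha^kZ^k\,dt'$, the forward equations become
\[
\dot B^k=\beta^k\alpha^kZ^k,\qquad\dot I^k=\beta^k\alpha^kZ^k\,S^k_0e^{-n(t\wedge\sigma^k)}e^{-B^k}-\gamma^kI^k .
\]
The pair $(\Lambda(q),\bar I)$ solves the same system with $\lambda^{k,\rmS}$ in place of $\alpha^k$ and $q^k$ in place of $S^k_0e^{-n(t\wedge\sigma^k)}$. Moreover,
\[
\int_0^T\big|e^{-n(t\wedge\sigma^k)}-e^{-n\sigma^k}\big|\,dt\le\frac1n .
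\]
Gr\"onwall's inequality gives $Z=\bar Z+O(1/n)$, uniformly on $[0,T]$.

Let $\hat v^k$ be the value function of an agent who cannot vaccinate. It solves
\[
-\tfrac{d}{dt}\hat v^k=\Phi^k_t\big(\beta^kZ^k(h^k-\hat v^k)\big),\qquad\hat v^k_T=0 .
\]
As above, $0\le\hat v^k\le h^k$, so $\hat v^k$ is $\beta^kh^k_0$-Lipschitz. The linear equation $-\dot f=\dot\Lambda^k(h^k-f)$ with $f_T=0$ has $f_0=F^k(q)$. By~\eqref{eq:Phi} and Gr\"onwall's inequality,
\begin{equation}\label{eq:approx}
|\hat v^k_t-F^k(q)|\le\beta^kh^k_0\,t+O(1/n).
\end{equation}
Scalar comparison gives $v^k\le\hat v^k$, and uniqueness gives $v^k=\hat v^k$ on $[\tau^k,T]$. Consequently,
\begin{equation}\label{eq:imp}
\hat v^k_0<\theta^k\ \Longrightarrow\ \tau^k=0,\qquad\qquad\hat v^k_t>\theta^k\ \Longrightarrow\ \tau^k>t .
\end{equation}

\noindent\textbf{Step 2: The constraints do not bind.} For (a), take $\mathcal J^k=\{0\}$ for all $k$, so that $q=S_0$. For large $n$, \eqref{eq:approx} and~\eqref{eq:imp} give $\tau^k=0=\sigma^k$ for all $k$. The constrained solution therefore solves~\eqref{eq:fbode}.

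For (b), let $t_n=n^{-1}\log(1/\rho)$, which is less than $T$ for large $n$. Take $\mathcal J^j=[t_n,T]$, and $\mathcal J^k=\{0\}$ for $k\ne j$. Then $q=q^{j,\varrho}$ for some $\varrho\in[0,\rho]$. For $k\ne j$, the continuous function $\varrho\mapsto F^k(q^{j,\varrho})$ has maximum below $\theta^k$ on $[0,\rho]$. Hence $\tau^k=0=\sigma^k$ for large $n$.

Suppose that $\tau^j\le t_n$. Then $\sigma^j=t_n$ and $q=q^{j,\rho}$. For large $n$, \eqref{eq:approx} gives $\hat v^j_{t_n}>\theta^j$, which contradicts~\eqref{eq:imp}. Hence $\sigma^j=\tau^j>t_n>0$, and the constrained solution solves~\eqref{eq:fbode}. \qed

\end{document}
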